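# Identifying Nonlinearly Encoded Concepts from K + 1 Orthogonal Pairs

Claude

*Autonomous unpublished manuscript*

Post-hoc concept discovery tries to recover the factors behind an image from a trained encoder. Guarantees based on orthogonality typically ask that all $K$ concepts act in mutually orthogonal directions, and they add a linear encoding or conditions on the latent distribution. We show that generic generators need much less. Let only the pairs in an unknown graph be orthogonal, and let the concepts be arbitrarily dependent and nonlinearly encoded. We prove that if a readout of the embedding exhibits *any* $K+1$ orthogonal pairs of mechanisms, then every one of them is inherited from that graph. For $K$ pairs this is false. Maximizing the number of orthogonal pairs therefore recovers any graph with more than $K$ edges, and we determine exactly which concepts it recovers. For orthogonal attributions, a guarantee already holds with four features, however large $K$ is.

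## 1 Introduction

A conceptual explanation is only trustworthy if the discovered concepts are determined by the problem. Without assumptions they are not [10, 13], and statistical independence is an implausible assumption for natural concepts. Leemann et al. [11] proposed to look instead for traces that the generating process leaves in the input gradients of an encoder. This gave guarantees that hold for every latent distribution.

Two restrictions remain. The concepts must be linearly encoded, and every pair of them must act on the image in disjoint or orthogonal ways. Leemann et al. name the first as a limitation and suggest that enforcing their criteria on the encoder itself could make it redundant. The second is doubtful already for the size and shape of one object. Their objective has one term for each of the $\binom K2$ pairs of features. We ask how many of these terms are needed once linearity is gone.

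Our contributions are as follows. **(1)** For generic generators, any $K+1$ orthogonality relations between learned mechanisms are inherited from the true ones, whatever the two patterns are. The number $K+1$ is sharp. **(2)** We prove a counterpart for attributions that applies to a few features at a time. **(3)** We obtain a criterion that needs no knowledge of the pattern, and we characterize its remaining ambiguity exactly. In particular, all $K$ concepts can be identifiable when all but $K+1$ pairs interact.

## 2 Related work

**Post-hoc concept discovery.** Leemann et al. [11] identify linearly encoded concepts from disjoint attributions. A later version [12] also covers mutually orthogonal attributions whose norms vary non-proportionally, again in the linear case. Cunningham [5] recovers directions at a single point from a density and a curvature tensor.

**Identifiability from mechanisms.** Independent mechanism analysis (IMA) [9] requires all columns of the generator's Jacobian to be orthogonal. With independent sources, Buchholz et al. [4] obtain identifiability for conformal maps and a local version for IMA. Simon et al. [16] treat dependent sources, assuming full orthogonality, a box-shaped support and a further condition on competing models. Distribution-free nonlinear results use supports, sparsity or higher derivatives of the generator [2, 14]. Matthes et al. [14] note that orthogonality alone does not suffice for all generators, so a genericity condition like ours is unavoidable.

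**Geometry and graphical models.** Analytic metrics can be locally diagonalized in dimension three by Cartan's classical argument [3]; see [6] for smooth metrics and [8] for block forms in dimension four. These are existence results, whereas we study uniqueness. Our count of Taylor coefficients adapts Cartan's bound on prolongations [3]. Nested neighborhoods govern the linear symmetries of Gaussian graphical models [7], and a related condition appears for latent Markov networks learned from several distributions [17]. Our final linear algebra step is of this kind. The reduction of the nonlinear problem to that step is the new part.

## 3 Identifiability without linearity

We first formalize the problem (Sec. 3.1). We then show that $K$ orthogonal pairs are too few (Sec. 3.2) and that one more suffices (Sec. 3.3). Sec. 3.4 treats attributions.

### 3.1 Problem formalization

All maps are smooth. The concepts $z$ range over an open convex set $\mathcal Z\subset\mathbb R^K$, with any distribution of full support. An unknown embedding $g:\mathcal Z\to\mathbb R^L$ generates the images. We are given an encoder $f$ such that $d=f\circ g$ is an unknown diffeomorphism onto an open set $\mathcal E\subset\mathbb R^K$. In [11, 12], $d$ is linear.

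A *readout* is a map $M:\mathcal E\to\mathbb R^m$ whose Jacobian has rank $m\le K$ everywhere. Its *features* are the entries of $h=M\circ d$. With the ideal encoder $f^*=d^{-1}\circ f$, define
$$\Gamma=J_g^\top J_g,\qquad A=J_{f^*}J_{f^*}^\top,\qquad \hat A=J_{M\circ f}J_{M\circ f}^\top ,$$
all viewed as functions of $z$. These are the Gram matrices of the true mechanisms, the true attributions and the learned attributions. Only $\hat A$ is observable.

**Definition 3.1 (Minimal encoder).** An encoder is *minimal* if its Jacobian at $g(z)$ vanishes on the orthogonal complement of the columns of $J_g(z)$, for all $z$.

Leemann et al. derive this property from minimal total variation [11] and assume it in [12]. The next lemma is the nonlinear form of their transfer lemma.

**Lemma 3.1 (Transfer).** We have $\hat A=J_hAJ_h^\top$. If $f$ is minimal, then $A=\Gamma^{-1}$.

*Proof.* The first claim is the chain rule. Minimality and $J_{f^*}J_g=I$ give $J_{f^*}=\Gamma^{-1}J_g^\top$. ∎

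This leads to two settings.

| Setting | Requires | True field $B$ | Frame $W$ | Observable $R$ |
|---|---|---|---|---|
| Mechanisms | $f$ minimal, $m=K$ | $\Gamma$ | $J_h^{-1}$ | $\hat A^{-1}$ |
| Attributions | nothing further | $A$ | $J_h^\top$ | $\hat A$ |

In both, $B$ is positive definite and
$$R=W^\top BW. \tag{1}$$
Our proofs use the encoder only through (1). We write $w_a$ for the columns of $W$.

**Definition 3.2 (Pattern, generic field).** A symmetric matrix has *pattern* $G$, a simple graph, if its $(i,j)$ entry vanishes for every edge $ij$ of $G$. These matrices form a linear space $V_G$. A positive definite field $B:\mathcal Z\to V_G$ is *generic* if no nonzero polynomial in its free entries and their partial derivatives of order at most $K^2$ vanishes on a nonempty open set.

Edges thus mark orthogonal pairs, and IMA is the complete graph. Generic fields form a dense $G_\delta$ set among the fields with pattern $G$, and nondegenerate random fields are almost surely generic (Appendix A.1). Every field arises from a generator with $L$ large enough, by Nash's theorem that each smooth metric is induced by a Euclidean embedding [15].

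**Definition 3.3 (Structural pair).** A pair of features $ab$ is *structural* at $W$ if $w_a^\top B'w_b=0$ for all $B'\in V_G$.

Testing against the coordinate matrices of $V_G$ gives an equivalent description: the supports of $w_a$ and $w_b$ are disjoint, and every index of one is adjacent in $G$ to every index of the other. A structural pair is therefore disentangled, since its two vectors involve separate groups of concepts.

### 3.2 K orthogonal pairs are too few

**Theorem 3.1 (Accidental orthogonality).** Let $H$ be a disjoint union of odd cycles covering the $m$ features, and let $B$ be real-analytic. In either setting, every point has a neighborhood on which some readout gives $R$ the pattern $H$, although no entry of $W$ or $J_h$ vanishes.

**Proof idea.** There are $m$ equations for $m$ functions, and odd cycles make this system solvable by the Cauchy–Kovalevskaya theorem. See Appendix A.2.

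For $K=3$ and every $K\ge5$, we may take $G=H$ with exactly $K$ edges. Here linearity really matters. For constant $W$, each relation $w_a^\top Bw_b=0$ is a linear equation in $B$. Genericity makes it structural, and Appendix A.6 then shows that $W$ is a scaled permutation. Yet nonlinear readouts satisfy the same relations while mixing all concepts.

### 3.3 K + 1 orthogonal pairs are never accidental

**Theorem 3.2 (The $K+1$ rule).** In the mechanism setting, let $\Gamma$ be generic with any pattern $G$. If $R$ has pattern $H$ on $\mathcal Z$, where $H$ is any graph with at least $K+1$ edges, then every edge of $H$ is structural at every point.

**Proof idea.** Comparing $K+1$ equations with $K$ unknown functions does not work, because the equations can be dependent on $V_G$. For complete $G$, their rank $r$ is at most $K-1$. We show that such dependencies restrict the readout so much that fewer than $r$ free functions remain whenever $r\ge1$. The field $\Gamma$ would then satisfy a polynomial differential equation. See Appendices A.3 and A.4.

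### 3.4 Orthogonal attributions certify small sets of features

**Theorem 3.3 (The rule for attributions).** In the attribution setting, let $A$ be generic with any pattern $G$. Let $R$ have pattern $H$ on $\mathcal Z$, where $H$ has minimum degree at least two and no connected component of $H$ is a cycle. Then every edge of $H$ is structural at every point.

**Proof idea.** We use the same count. The free functions are now controlled by the unsigned incidence matrix of $H$. See Appendix A.5.

The hypothesis on $H$ does not involve $K$. Five orthogonal pairs among four features satisfy it.

**Corollary 3.1 (Four features suffice).** Let $g$ be an IMA generator with generic $\Gamma$. Let $F$ be any minimal encoder with $m\ge4$ outputs whose gradients are nonzero and mutually orthogonal on $g(\mathcal Z)$. Then the rows of $J_{F\circ g}$ have pairwise disjoint supports everywhere.

*Proof.* For $h=F\circ g$, minimality gives $J_FJ_F^\top=J_h\Gamma^{-1}J_h^\top$, so $J_h$ has rank $m$. The diagonal field $\Gamma^{-1}$ is generic, because inversion acts birationally on Taylor coefficients. Apply Theorem 3.3 with $H$ complete. ∎

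Here $F$ may discard most of the information in the image. By Theorem 3.1, the conclusion fails for three outputs.

## 4 Post-hoc disentanglement with an unknown pattern

Take $m=K$ and keep only some terms of an orthogonality objective:
$$\mathcal L(M,H)=\mathbb E\sum_{ab\in E(H)}\frac{R_{ab}^2}{R_{aa}R_{bb}}. \tag{2}$$
This needs only the embeddings $f(x)$ and the $K\times K$ matrices $J_f(x)J_f(x)^\top$. It vanishes exactly when $R$ has pattern $H$ on $\mathcal Z$.

Call a graph *overdetermined* if it meets the hypothesis on $H$ in Theorem 3.2 (mechanisms) or Theorem 3.3 (attributions). Let $N(i)$ be the set of neighbors of $i$ in $G$. Write $i\preceq j$ if $N(i)\subseteq N(j)$ in the mechanism setting, and if $N(j)\subseteq N(i)$ in the attribution setting.

**Theorem 4.1 (Exact identifiability).** Let $B$ be generic with an unknown overdetermined pattern $G$. Among all pairs $(M,H)$ with $H$ overdetermined and $\mathcal L(M,H)=0$, choose one with the most edges.

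1. Near every point, after relabeling the features, $H=G$ and $h_j$ depends only on the $z_i$ with $i\preceq j$.
2. Conversely, every readout of this form has $\mathcal L(M,G)=0$.
3. Every optimal readout contains a strictly monotone function of $z_j$ alone, on all of $\mathcal Z$, if and only if no $i\ne j$ satisfies $i\preceq j$.

Thus all concepts are identified, up to order and individual reparametrization, exactly when no neighborhood in $G$ contains that of another vertex.

**Proof idea.** Theorems 3.2 and 3.3 force each $W(z)$ to be a linear equivalence between the two patterns. See Appendix A.6.

For example, let $K\ge5$ and join two triangles by a path with $K-5$ edges. This graph has $K+1$ edges, minimum degree two and no 4-cycle, so no neighborhoods are nested. It identifies all concepts in both settings.

If instead each pair is an edge independently with probability $p$, the expected number of nested pairs is at most $K^2(1-p(1-p))^{K-2}$. All concepts are then identified with probability tending to one once $p(1-p)\ge3\log K/K$.

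## 5 Discussion and conclusion

**Implications for generative models.** For a decoder $\hat g=g\circ h^{-1}$, we have $J_{\hat g}^\top J_{\hat g}=J_h^{-\top}\Gamma J_h^{-1}$. The mechanism results therefore apply to any decoder that parametrizes the image manifold, with no encoder assumption.

**Limitations.** The results concern smooth maps and exact orthogonality at the population level. We give no convergence rates or optimization guarantees. Genericity excludes isometries, as well as generators in which two concepts act on fixed disjoint sets of pixels. The latter are the subject of support-based criteria [2, 11, 14]. Among patterns that are not overdetermined, we only analyze unions of odd cycles.

**Conclusion.** For generic generators, $K+1$ orthogonal pairs of mechanisms make the linearity assumption redundant, and $K$ pairs need not. Above this threshold, the pattern alone decides which concepts can be recovered.

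## References

[1] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] J. Brady, R. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, W. Brendel. Provably learning object-centric representations. *ICML*, 2023.

[3] R. Bryant, S. S. Chern, R. Gardner, H. Goldschmidt, P. Griffiths. *Exterior Differential Systems*. Springer, 1991.

[4] S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

[5] E. Cunningham. Disentanglement beyond generative models with Riemannian ICA. arXiv:2605.22531, 2026.

[6] D. DeTurck, D. Yang. Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. *Duke Math. J.* 51, 1984.

[7] J. Draisma, S. Kuhnt, P. Zwiernik. Groups acting on Gaussian graphical models. *Ann. Statist.* 41, 2013.

[8] J. Grant, J. Vickers. Block diagonalisation of four-dimensional metrics. arXiv:0809.3327, 2008.

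[9] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

[10] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.

[11] T. Leemann, M. Kirchhof, Y. Rong, E. Kasneci, G. Kasneci. Disentangling embedding spaces with minimal distributional assumptions. arXiv:2206.13872, 2022 version.

[12] T. Leemann, M. Kirchhof, Y. Rong, E. Kasneci, G. Kasneci. When are post-hoc conceptual explanations identifiable? *UAI*, 2023.

[13] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

[14] S. Matthes, Z. Han, H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

[15] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.

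[16] M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

[17] K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: A general setting. *ICML*, 2024.

## A Proofs

Put $\nu=K^2$. The *jet* of a field at a point is its Taylor polynomial of degree $\nu$. Let $\sigma:\mathbb R^m\to\mathbb R^{E(H)}$ be the map $\sigma(t)_{ab}=t_a+t_b$.

### A.1 Generic fields are typical

Fix a rational ball in $\mathcal Z$ and a degree $k$. Let $n$ be the number of monomials of degree at most $k$ in the jet coordinates, and choose $n$ distinct points in the ball. Evaluating these monomials at the $n$ jets gives a square matrix whose determinant is a nonzero polynomial in those jets. If the determinant does not vanish, no relation of degree at most $k$ holds on the ball.

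Nonvanishing is an open condition in the compact-open $C^\infty$ topology. It is dense, because bump functions perturb the $n$ jets independently. The set of fields with no such relation is the union of these open sets over all choices of points. Intersecting over balls and degrees shows that the generic fields form a dense $G_\delta$.

The same argument shows that a random field is almost surely generic if its jets at any finitely many distinct points have a joint density. On a bounded domain, $I$ plus a $V_G$-valued power series with independent, uniform, sufficiently small coefficients gives analytic examples. ∎

### A.2 Theorem 3.1

Let $B_0$ be the value of $B$ at the given point. For almost every orthogonal matrix $O$, no entry of $B_0^{\pm1/2}O$ vanishes. Let $W_0$ consist of the first $m$ columns of $B_0^{-1/2}O$. Then $W_0^\top B_0W_0=I$, and neither $W_0$ nor the corresponding $J_h$ has a zero entry.

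Let the unknown be $\psi=h^{-1}$ for mechanisms and $\psi=h$ for attributions. The conditions $w_a^\top Bw_b=0$, $ab\in E(H)$, are $m$ analytic first-order equations for the $m$ entries of $\psi$. Choose $\xi=\mathbf 1$ for mechanisms, and choose $\xi$ with $W_0^\top B_0\xi=\mathbf 1$ for attributions.

Changing the derivative of $\psi$ across the hyperplane $\xi^\perp$ changes $J_\psi$ by $u\xi^\top$. To first order, this changes the equations by $\sigma(W_0^\top B_0u)$ and $\sigma(u)$, respectively. For a union of odd cycles, $\sigma$ is invertible. The implicit function theorem therefore solves the system analytically for the transverse derivative.

The Cauchy–Kovalevskaya theorem, with affine data on the hyperplane, gives a local solution with $W=W_0$ at the base point. Shrink the neighborhood so that all entries remain nonzero, and set $M=h\circ d^{-1}$. ∎

### A.3 Reduction to manifolds of matrices

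We use the following standard facts about semialgebraic sets [1, Chs. 2 and 9].

- They are closed under first-order definitions, and each is a finite disjoint union of smooth semialgebraic submanifolds.
- Closures and semialgebraic images do not increase dimension.
- The source of a semialgebraic map has dimension at most that of the target plus the largest fiber dimension.
- A semialgebraic subset with empty interior in a semialgebraic manifold has smaller dimension. In Euclidean space, it lies in the zero set of a nonzero polynomial.

For $W\in\mathbb R^{K\times m}$ of rank $m$, define
$$\Phi_W:V_G\to\mathbb R^{E(H)},\qquad \Phi_W(B)=(w_a^\top Bw_b)_{ab\in E(H)}.$$
All edges of $H$ are structural exactly when $\Phi_W=0$. Let $\Omega_r$ be the semialgebraic set of those $W$ for which $\Phi_W$ has rank $r$ and its kernel contains a positive definite matrix.

For a submanifold $S\subset\Omega_r$, a point $W\in S$ and $\xi\in\mathbb R^K\setminus\{0\}$, put
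$$\mathcal K_W(\xi)=\begin{cases}\{u\in\mathbb R^K:u\xi^\top\in T_WS\}&\text{for mechanisms,}\\ \{u\in\mathbb R^m:\xi u^\top\in T_WS\}&\text{for attributions.}\end{cases}$$
Call $W$ *deficient in $S$* if $\dim\mathcal K_W(\xi)<r$ for some $\xi$.

**Lemma A.1.** Suppose that, for every $r\ge1$, every nonempty smooth submanifold of $\Omega_r$ has a deficient point. If $B$ is generic and $R$ has pattern $H$, then $\Phi_{W(z)}=0$ for all $z$.

*Proof.* **(1) Stratification.** Split $\Omega_r$ into finitely many semialgebraic submanifolds. In each, the non-deficient points form a semialgebraic set. This set has empty interior, since otherwise its interior would violate the hypothesis. Remove its closure, which has smaller dimension, and repeat on the removed part. This writes $\Omega_r$ as a finite union of semialgebraic submanifolds all of whose points are deficient.

Suppose that the open set $\{z:\Phi_{W(z)}\ne0\}$ is nonempty. It is covered by the finitely many locally closed preimages of these strata, so one of them has interior. Hence $W(z)\in S$ on a nonempty open set $U$, for a single stratum $S\subset\Omega_r$ with $r\ge1$.

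For mechanisms, let $\psi$ be a local inverse of $h$ and put $\tilde B=B\circ\psi$. For attributions, put $\psi=h$ and $\tilde B=B$, and identify $S$ with its transpose. In both cases, $\psi$ is a map of $K$ variables with $J_\psi\in S$ and $\Phi_{J_\psi}(\tilde B)=0$.

**(2) Counting readouts.** Let $\mathcal J_n$ be the semialgebraic set of polynomial maps $p$ of degree at most $n$ with
$$p(0)=0,\qquad J_p(0)\in S,\qquad \operatorname{dist}(J_p(y),S)=O(|y|^n)\ \text{ as }y\to0.$$
It contains the centered Taylor polynomials of $\psi$, and truncation maps $\mathcal J_n$ to $\mathcal J_{n-1}$.

Let $n\ge2$. Two elements with the same truncation, and with linear part $W$, differ by a homogeneous map $q$ of degree $n$. Expanding local equations of $S$ shows that $J_q(y)\in T_WS$ for all $y$. We bound the dimension of the space of such $q$.

Choose $\xi$ with $\dim\mathcal K_W(\xi)\le r-1$, and linear coordinates $(y_1,y')$ with $y_1=\xi^\top y$. Write $q=\sum_jy_1^jq_j(y')$. If $j\ge1$ and $q_0=\dots=q_{j-1}=0$, then
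$$y_1^{1-j}J_q(y)\to j\,q_j(y')\xi^\top\quad\text{as }y_1\to0.$$
So $q_j$ takes values in $\mathcal K_W(\xi)$. Filtering by the first nonzero $q_j$ bounds the dimension by $Ka_n+(r-1)b_{n-1}$, where $a_n$ and $b_n$ count the monomials of degree $n$ in $K-1$ and $K$ variables. For $n=1$, the same argument bounds $\dim\mathcal J_1=\dim S$.

Put $\beta=\binom{\nu+K}{K}$. Summing over $n=1,\dots,\nu+1$ gives
$$\dim\mathcal J_{\nu+1}\le K\binom{\nu+K}{K-1}+(r-1)\beta=\Big(\frac{K^2}{\nu+1}+r-1\Big)\beta<r\beta.$$

**(3) Counting fields.** Given $p\in\mathcal J_{\nu+1}$, the jet of $\tilde B$ solves the linear system $\Phi_{J_p(y)}(\tilde B(y))=O(|y|^{\nu+1})$. This system is block triangular, with $\beta$ diagonal blocks of rank $r$. Its solution space has dimension at most $(\dim V_G-r)\beta$.

The pairs consisting of $p$ and such a jet thus form a semialgebraic set of dimension less than $\beta\dim V_G$. The jet of $B$ is a rational function of the pair, and the space of all jets has dimension $\beta\dim V_G$. So one nonzero polynomial vanishes on the jets of $B$ throughout $U$. This contradicts genericity. ∎

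### A.4 Theorem 3.2

We verify the hypothesis of Lemma A.1. Suppose that $r\ge1$ and that $S\subset\Omega_r$ satisfies $\dim\mathcal K_W(\xi)\ge r$ for all $W$ and $\xi$. In particular, $r\le K$.

Let $\theta_i$ be the $i$-th row of $W$, written as a column. The space $V_H^\perp$ consists of the symmetric matrices supported on the edges of $H$. For $\eta\in V_H^\perp$,
$$\langle\eta,W^\top BW\rangle=\sum_{i,j}B_{ij}\,\theta_i^\top\eta\,\theta_j.$$
Call $(i,j)$ a *non-edge* if $ij\notin E(G)$, including the case $i=j$. The annihilator of the image of $\Phi_W$ is
$$\mathcal N_W=\{\omega\in V_H^\perp:\theta_i^\top\omega\theta_j=0\text{ for all non-edges }(i,j)\}.$$
It has dimension $|E(H)|-r\ge1$. Hence $Y=\{(W,\omega):W\in S,\ \omega\in\mathcal N_W\}$ is a smooth vector bundle of positive rank over $S$.

On $Y$, define the vectors $\ell_i=\omega\theta_i$ and the linear functionals $\rho_i(\eta)=\theta_i^\top\eta\theta_i$ on $V_H^\perp$. Ranks are lower semicontinuous. We may therefore shrink $Y$ to a nonempty open subset on which $\omega\ne0$ and each $\ell_i$, each pair $(\ell_i,\ell_j)$ and each $\rho_i$ has constant rank.

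**(1) Every variation of $\omega$ occurs.** Fix a point of $Y$. Call $\xi$ *admissible* if $\omega\xi\ne0$ and $\ell_i^\top\xi\ne0$ whenever $\ell_i\ne0$. Such $\xi$ form an open dense set.

For fixed $\xi$, the tangent vectors of $Y$ of the form $(u\xi^\top,\eta)$ form a space of dimension $\dim\mathcal K_W(\xi)+\dim\mathcal N_W\ge|E(H)|$. Such a vector moves $\theta_i$ by $u_i\xi$. Differentiating the identities that hold on $Y$ gives
$$\theta_i^\top\eta\theta_j+u_i\,\ell_j^\top\xi+u_j\,\ell_i^\top\xi=0\qquad\text{for non-edges }(i,j), \tag{3}$$
$$\eta\theta_i+u_i\,\omega\xi=0\qquad\text{if }\ell_i=0. \tag{4}$$
For admissible $\xi$, equation (3) with $i=j$ and equation (4) show that $\eta$ determines $u$. By dimension, every $\eta\in V_H^\perp$ occurs, for every admissible $\xi$.

If $\ell_i=0$, then (4) makes $\eta\theta_i$ a multiple of $\omega\xi$ for all admissible $\xi$. A nonzero symmetric matrix with zero diagonal has rank at least two, so $\eta\theta_i=0$. Thus
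$$u_i=-\frac{\rho_i(\eta)}{2\,\ell_i^\top\xi}\ \text{ if }\ell_i\ne0,\qquad u_i=0\ \text{ if }\ell_i=0. \tag{5}$$

We have also shown that the projection $Y\to V_H^\perp$ is a submersion, so its image is open. Since $H$ has more than $K$ edges, it has two disjoint edges. Matrices of rank at least four are therefore open and dense in $V_H^\perp$. Shrink $Y$ so that $\operatorname{rank}\omega\ge4$.

**(2) Groups of rows move separately.** Partition $\{i:\ell_i\ne0\}$ into classes by proportionality of the $\ell_i$. This partition is constant on $Y$. In each class $I$, fix a representative with data $\theta_I,\ell_I,\rho_I$. Write $\ell_i=\kappa_i\ell_I$ for $i\in I$, where $\kappa_i\ne0$.

Take $\zeta\perp\ell_I$ with $\ell_J^\top\zeta\ne0$ for all other classes $J$. Multiply the tangent vector $(u\xi^\top,\eta)$ by $-2\ell_I^\top\xi$, and let admissible $\xi$ tend to $\zeta$. By (5), the limit is $(v\zeta^\top,0)$, where $v_i=\rho_i(\eta)/\kappa_i$ on $I$ and $v_i=0$ elsewhere. This vector is tangent to $Y$. By density, the same holds for every $\zeta\perp\ell_I$.

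For $i\in I$, differentiating $\ell_i\wedge\ell_I=0$ along this vector yields
$$\big(v_i-\kappa_i\rho_I(\eta)\big)\;\omega\zeta\wedge\ell_I=0.$$
The space $\omega(\ell_I^\perp)$ has dimension at least three, so we can choose $\zeta$ with $\omega\zeta\wedge\ell_I\ne0$. Therefore $\rho_i=\kappa_i^2\rho_I$.

Call $I$ *active* if $\rho_I\ne0$. For active $I$ and any $\zeta\perp\ell_I$, the following variation is then tangent to $Y$:
$$\delta\theta_i=\kappa_i\zeta\ \ (i\in I),\qquad\delta\theta_j=0\ \ (j\notin I),\qquad\delta\omega=0. \tag{6}$$
Let $(i,j)$ be a non-edge with $i\in I$ and $j\notin I$. Differentiating $\theta_i^\top\omega\theta_j=0$ along (6) gives $\ell_j^\top\zeta=0$ for all $\zeta\perp\ell_I$. So $\ell_j$ is a multiple of $\ell_I$. Since $j\notin I$, this forces $\ell_j=0$.

**(3) The active functionals are dependent everywhere.** There is an active class. Otherwise (5) gives $u=0$ for every $\eta$, and (3) gives $\mathcal N_W=V_H^\perp$, that is, $r=0$.

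Let $B\in\ker\Phi_W$ be positive definite. Its nonzero entries lie on non-edges. Using (3), then (5) and step (2), we obtain for every $\eta$
$$0=\sum_{i,j}B_{ij}\theta_i^\top\eta\theta_j=-2\sum_{i,j}B_{ij}u_i\,\ell_j^\top\xi=\sum_{I\text{ active}}\Big(\sum_{i,j\in I}B_{ij}\kappa_i\kappa_j\Big)\rho_I(\eta).$$
Each bracket is positive. So the active $\rho_I$ are linearly dependent at every point of $Y$.

**(4) They are independent somewhere.** Fix $\omega$ in the image of $Y$. Its fiber $Y_\omega$ is a manifold, and the variations (6) are tangent to it. Let
$$Q=\{\theta:\theta^\top\omega\theta=0,\ \omega\theta\ne0\}.$$
This is a smooth hypersurface with tangent space $(\omega\theta)^\perp$. By (6), the map that sends a point of $Y_\omega$ to $(\theta_I)_{I\text{ active}}$ is a submersion into a power of $Q$. Its image therefore contains a product of nonempty open sets $Q_I\subset Q$.

The quadratic form of $\omega$ is irreducible, as its rank exceeds two. Any quadratic form that vanishes on the $(K-1)$-dimensional set $Q_I$ is thus a multiple of it. Hence the functionals $\eta\mapsto\theta^\top\eta\theta$ with $\theta\in Q_I$ have common kernel $\mathbb R\omega$. They span a space of dimension $|E(H)|-1\ge K$.

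There are at most $K$ active classes. We can therefore choose the $\theta_I\in Q_I$ one after another so that the $\rho_I$ are linearly independent. This contradicts step (3). ∎

### A.5 Theorem 3.3

By treating each connected component separately, we may assume that $H$ is connected. We again verify the hypothesis of Lemma A.1. Suppose that $S\subset\Omega_r$, with $r\ge1$, has no deficient point. Shrink $S$ so that the positions of the zero entries of $W$ are constant. Fix $W\in S$ and a positive definite $B\in\ker\Phi_W$, and let $C$ be the $r$-dimensional image of $\Phi_W$.

Call a vertex $a$ *free* if $w_a$ has no zero entry, and let $\mathcal F$ be the set of free vertices. We need one observation:

$(*)$ *At a free vertex $a$, the values of $c\in C$ on the incident edges can be prescribed arbitrarily.*

Otherwise, some nontrivial combination $w=\sum_{b:\,ab\in E(H)}\alpha_bw_b$ satisfies $w_a^\top B'w=0$ for all $B'\in V_G$. Diagonal matrices $B'$ then force $w=0$, although $W$ has full column rank.

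The kernels of $\Phi$ form a smooth bundle over $S$, so $B$ extends to a local section. Differentiate $\Phi_W(B)=0$ along $\xi u^\top$, where $u\in\mathcal K_W(\xi)$. This gives
$$(u_as_b+u_bs_a)_{ab}\in C,\qquad s=W^\top B\xi.$$
Take $\xi$ such that neither $\xi$ nor $s$ has a zero entry. The resulting $s$ fill an open dense subset of $\mathbb R^m$. The zero entries of $W$ are constant on $S$, so $u_a=0$ outside $\mathcal F$.

Put $t_a=u_a/s_a$ and $C_s=\{(c_{ab}/(s_as_b))_{ab}:c\in C\}$. For each such $s$, we obtain a subspace
$$T_s\subset\mathbb R^{\mathcal F}\quad\text{with}\quad\dim T_s\ge r,\qquad\sigma(T_s)\subset C_s. \tag{7}$$

**Case 1: some vertex is not free, or $H$ has an odd cycle.** Then $\sigma$ is injective on $\mathbb R^{\mathcal F}$, so (7) gives $C_s=\sigma(T_s)\subset\sigma(\mathbb R^{\mathcal F})$. The functions $1/(s_as_b)$ are linearly independent. Hence $\sigma(\mathbb R^{\mathcal F})$ contains the unit vector of every edge on which $C$ does not vanish. There are thus at most $|\mathcal F|$ such edges, and $\mathcal F\ne\emptyset$ because $r\ge1$.

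By $(*)$, these include all edges that meet $\mathcal F$. The number of the latter is
$$\tfrac12\Big(\sum_{a\in\mathcal F}\deg a+\#\{\text{edges leaving }\mathcal F\}\Big)>|\mathcal F|.$$
Indeed, all degrees are at least two. Moreover, either an edge leaves $\mathcal F$, or $\mathcal F$ contains all vertices and some degree is at least three. This is a contradiction.

**Case 2: all vertices are free and $H$ is bipartite.** Now $\ker\sigma$ is one-dimensional, so $\sigma(T_s)$ has codimension at most one in $C_s$. For a cycle $O$, put
$$\varphi_O(c)=\sum_{ab\in O}\pm\frac{c_{ab}}{s_as_b},$$
with signs alternating around $O$. Alternating sums vanish on the image of $\sigma$. For each $s$, all $\varphi_O$ therefore vanish on a common subspace of codimension at most one in $C$. So, as rational functions of $s$,
$$\varphi_O(c)\,\varphi_{O'}(c')=\varphi_O(c')\,\varphi_{O'}(c)\qquad\text{for all }c,c'\in C. \tag{8}$$
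Since $H$ has more edges than vertices, it has two distinct cycles $O$ and $O'$.

Suppose that they meet. At some common vertex $p$, there is an edge $pa\in O\setminus O'$ and an edge $pb\in O'\setminus O$. By $(*)$, choose $c$ and $c'$ that agree with the indicators of $pa$ and $pb$, respectively, on the edges at $p$. The left side of (8) then has a double pole along $s_p=0$, while the right side has none. This is impossible.

Suppose that they are disjoint. Take consecutive edges $pa,pb$ of $O$, and choose $c,c'$ in the same way. The ratio $\varphi_O(c)/\varphi_O(c')$ tends to $-s_b/s_a$ as $s_p\to0$, so it is not constant. By $(*)$, some $c''\in C$ has $\varphi_{O'}(c'')\ne0$. Applying (8) to $(c',c'')$ shows that $\varphi_{O'}(c')\ne0$. By (8), the ratio then equals $\varphi_{O'}(c)/\varphi_{O'}(c')$. The two expressions involve disjoint sets of variables, so the ratio is constant, a contradiction. ∎

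### A.6 Theorem 4.1

The pair $(d^{-1},G)$ is feasible, so $|E(H)|\ge|E(G)|$. By Theorem 3.2 or 3.3, all edges of $H$ are structural. This says that $WV_H^\perp W^\top\subset V_G^\perp$. Comparing dimensions gives, at every point,
$$WV_H^\perp W^\top=V_G^\perp. \tag{9}$$

Let $\mathcal A$ be the set of matrices $X$ with $X_{ji}=0$ unless $N(i)\subseteq N(j)$. Inclusion is reflexive and transitive, so $\mathcal A$ is a unital algebra and contains the inverses of its invertible elements. In either setting, the dependence claimed in part 1 is equivalent to $W\in\mathcal A$.

**Part 2.** Let $W\in\mathcal A$ and $ab\in E(G)$, and suppose $W_{ja}W_{kb}\ne0$. Then $b\in N(a)\subseteq N(j)$, so $j\in N(b)\subseteq N(k)$. Hence $jk\in E(G)$, and $ab$ is structural.

**Part 1.** Fix a feature $a$ and put $X=We_ae_a^\top W^{-1}$. The map $\omega\mapsto e_ae_a^\top\omega+\omega e_ae_a^\top$ preserves $V_H^\perp$. By (9), the map $\omega\mapsto X\omega+\omega X^\top$ preserves $V_G^\perp$.

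Suppose $k\in N(i)\setminus N(j)$, and take $\omega=e_ie_k^\top+e_ke_i^\top$. The $(j,k)$ entry of $X\omega+\omega X^\top$ must vanish. It equals $X_{ji}$ if $j\ne k$, and $2X_{ji}$ if $j=k$. Therefore
$$W_{ja}\,(W^{-1})_{ai}\ne0\ \Longrightarrow\ N(i)\subseteq N(j).$$
Since $\det W\ne0$, we can relabel the features so that all $W_{jj}$ are nonzero near the given point. Taking $a=j$ shows that $W^{-1}\in\mathcal A$ there, so $W\in\mathcal A$. The proof of part 2 now gives $WV_G^\perp W^\top=V_G^\perp$, and (9) gives $H=G$.

**Part 3.** Suppose that no $i\ne j$ satisfies $i\preceq j$. Near each point, some row of $J_h$ is a nonzero multiple of $e_j^\top$. An invertible matrix has at most one such row, so its index is locally constant and hence constant on $\mathcal Z$. By convexity, that feature is a strictly monotone function of $z_j$ alone.

If instead $i\preceq j$ for some $i\ne j$, replace $z_j$ by $z_j+z_i$ and keep the other coordinates. This readout is optimal by part 2, and none of its features is a function of $z_j$ alone. ∎
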